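# Near-exact image retrieval under the Earth-Mover Distance, with slack in the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk and Thaper embedded the Earth-Mover Distance (EMD) over $\{1,\dots,\Delta\}^k$ into $\ell_1$ with distortion $O(\log\Delta)$, and used this to search collections of images. The logarithm is now known to be necessary for such embeddings. We show that, in any fixed dimension $k$, the approximation factor of the search drops to $1+\varepsilon$ if the weight of each point of the query may be adjusted by a factor $1\pm\varepsilon$.

For $n$ images of $s$ points each, our data structure returns an image whose EMD to such a reweighted query is at most $1+\varepsilon$ times the EMD from the original query to its nearest neighbor. Up to factors $\mathrm{poly}(s,\log\Delta,\log n)$, it uses space $n^{1+\rho}$ and query time $n^\rho$, where $\rho<1$ depends only on $k$ and $\varepsilon$.

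The result rests on a structural theorem: up to the same slack and a factor $1+\varepsilon$, EMD is the difference of two squared Euclidean distances, each at most a constant times EMD. The constants are very large. We also give a simple single embedding whose squared distances approximate EMD, with the same slack, within a factor $O(\log(2/\varepsilon))$.

## 1 Introduction

The color or texture content of an image can be summarized by a *signature*, a finite set of weighted points in a low-dimensional space $\mathbb R^k$. Two signatures of equal total weight are compared by their Earth-Mover Distance, the least cost of transporting one onto the other [RTG00]. Two questions arise when a large collection is to be searched under this distance:

- Can a query be answered without examining most of the images?
- Can the answer be nearly as good as the best one?

Indyk and Thaper [IT03], building on Charikar [Cha02], answered the first question. They mapped each signature to a weighted concatenation of histograms and applied Locality-Sensitive Hashing (LSH) to the resulting vectors. Their guarantee is a factor $O(\log\Delta)$, where $\Delta$ is the side of the grid containing the points. In their experiments the error was typically below 20%, and they noted that the theory was too weak to account for this.

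Later work found obstacles to closing this gap. For $k\ge2$, every embedding of EMD into $\ell_1$ has distortion $\Omega(\log\Delta)$ [GO26, GORY26], improving on [NS07]. No sketch of constant size gives a constant factor [AKR18]. For images of $s$ points, factors $O(\log s)$ in the plane [BI14] and $\tilde O(\log s)$ in any dimension [JWZ24] are attainable. The constant-factor sketches of [ADIW09] have size $\Delta^{\Omega(1)}$.

In this paper we show that these obstacles depend on treating the weights as exact. Call $Q'$ an *$\varepsilon$-reweighting* of $Q$ if it has the same total weight and
$$(1-\varepsilon)Q(x)\le Q'(x)\le(1+\varepsilon)Q(x)\quad\text{for every point }x.$$
Define
$$\mathrm{EMD}_\varepsilon(P,Q)=\min\{\mathrm{EMD}(P,Q'):\ Q'\text{ is an }\varepsilon\text{-reweighting of }Q\}.$$
In retrieval the weights are usually the sizes of pixel clusters, so a small relative error in them is natural. For every fixed $k$ we prove three results.

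First, there is an explicit map $f$ into Euclidean space with
$$\mathrm{EMD}_\varepsilon(P,Q)\le\|f(P)-f(Q)\|^2\le O(\log(2/\varepsilon))\,\mathrm{EMD}(P,Q).$$
Thus the distortion is governed by the number of significant bits in the weights, and not by the resolution or the number of points (Theorem 1).

Second, there are two maps $f_+,f_-$ into Euclidean space with
$$\mathrm{EMD}_\varepsilon(P,Q)\le\|f_+(P)-f_+(Q)\|^2-\|f_-(P)-f_-(Q)\|^2\le(1+\varepsilon)\,\mathrm{EMD}(P,Q),$$
where each squared distance is at most $C(k,\varepsilon)\,\mathrm{EMD}(P,Q)$ (Theorem 2). This is our main technical result. It yields sketches that distinguish $\mathrm{EMD}\le R$ from $\mathrm{EMD}_\varepsilon>(1+\varepsilon)R$ with a number of bits depending only on $k$ and $\varepsilon$.

Third, consider any database of $n$ images, each consisting of $s$ points of $\{1,\dots,\Delta\}^k$. Given a query $Q$, we find with high probability an image $P$ with
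$$\mathrm{EMD}_\varepsilon(P,Q)\le(1+\varepsilon)\min_{P^*}\mathrm{EMD}(P^*,Q).$$
Up to factors polynomial in $s$ and $\log\Delta$, this takes subquadratic space and sublinear query time, or polynomial space and polylogarithmic query time (Theorem 3). We know of no earlier guarantee of this kind.

**What the slack allows.** A reweighting cannot move, create or (for $\varepsilon<1$) discard a point. However light a point of either image is, it is charged for its distance to the other image. This is much stricter than ignoring an $\varepsilon$ fraction of the total weight, and arbitrarily many scales can contribute equally to $\mathrm{EMD}_\varepsilon$. The slack also does not help the embedding of [IT03], which loses a factor $\log\Delta$ already on single points, where $\mathrm{EMD}_\varepsilon=\mathrm{EMD}$.

It is nevertheless a relaxation. The distance $\mathrm{EMD}_\varepsilon$ can be much smaller than EMD, and we do not claim a $(1+\varepsilon)$-approximation to the unrelaxed search problem. For $k\ge2$, Theorem 2 is false without slack, since $f_+$ would then give sketches excluded by [AKR18].

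**Our techniques.** In a linear histogram embedding, a displacement $\delta$ is charged $\delta$ at every scale $\tau>\delta$. This is the source of the logarithm. We make the charge quadratic when the *relative* change of a histogram entry is small. The charge at large scales then decays like $\delta^2/\tau$, which is summable. Small relative changes are no longer measured faithfully, but a duality argument shows that one reweighting pays for all of them, over all scales together.

To reach $1+\varepsilon$, we cut the dual Lipschitz function into bands according to its *value*, and then localize each band in space. This expresses the distance as a sum of problems of constant size. We next split each problem according to the magnitude of the weights. Because of the slack, each resulting term vanishes in a neighborhood of the diagonal, and such a function is close to a difference of squared distances.

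**Related work.** Interval constraints on the marginals appear in unbalanced transport [CPSV18], and capacity augmentation is familiar from online transportation [KP00]. Indyk [Ind07] decomposed EMD into smaller instances, with a loss that grows with the number of levels; this underlies [ADIW09].

Several of our tools are borrowed. Smooth multiscale bases were applied to EMD in [SJ08]. Summability of squared differences over scales is the mechanism of Assouad's embedding [Ass83]. Our encoding of a histogram entry is a geometrically spaced form of the unary code of [MB09]. Averaging over offsets follows [HM85]. The hash functions use random Fourier features [RR07, RL09], and treat queries and data differently as in [SL14].

## 2 The embedding

Throughout, $k$ is fixed and $0<\varepsilon\le1$. Implicit constants depend only on $k$ unless we say otherwise. The ground distance is Euclidean, and $P,Q$ are signatures of equal total weight. We write $P(g)=\sum_xP(x)g(x)$ and $a_+=\max(a,0)$. The symbol $\wedge$ denotes the coordinatewise minimum. The letters $\tau$ and $t$ range over $\{2^i:i\in\mathbb Z\}$.

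Our vectors have countably many coordinates, and their differences are square-summable. Subtracting the image of one fixed signature places them in $\ell_2$.

### 2.1 Histograms and duality

Let $b$ be the centered cubic B-spline, the fourfold convolution of $\mathbf 1_{[-1/2,1/2]}$. It is supported on $[-2,2]$, its square root is Lipschitz, and
$$\sum_{j\in\mathbb Z}b(x-j)=1,\qquad b(x/2)=\frac18\sum_{j=-2}^2\binom4{j+2}b(x-j).$$
Put $h_\tau=\tau/(8\sqrt k)$ and $G_\tau=h_\tau\mathbb Z^k$. For $c\in G_\tau$ let $\phi_{\tau,c}(x)=\prod_ib((x_i-c_i)/h_\tau)$. These functions have the following properties.

**(H1)** $\sum_c\phi_{\tau,c}=1$. At each $x$ at most $4^k$ terms are nonzero, and they have $|x-c|<\tau/4$.

**(H2)** $\phi_{2\tau,c'}=\sum_ca_{c,c'}\phi_{\tau,c}$, where $a_{c,c'}\ge0$, $\sum_{c'}a_{c,c'}=1$, and $a_{c,c'}=0$ unless $|c-c'|\le\tau/4$.

**(H3)** If $|x-y|=\delta$, then
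$$\sum_c|\phi_{\tau,c}(x)-\phi_{\tau,c}(y)|=O(\min\{1,\delta/\tau\}),$$
$$\sum_c\Big(\sqrt{\phi_{\tau,c}(x)}-\sqrt{\phi_{\tau,c}(y)}\Big)^2=O(\min\{1,\delta^2/\tau^2\}).$$

The histograms of $P$ and $Q$ at scale $\tau$ have entries $u_c=P(\phi_{\tau,c})$ and $v_c=Q(\phi_{\tau,c})$. The scale will be clear from context.

For upper bounds we use a *reduction to two points*. Let $F(P,Q)$ be a sum of nonnegative, convex, positively homogeneous functions of the histogram entries. Suppose that $F\le K|x-y|$ whenever $P$ and $Q$ are unit weights at $x$ and $y$. Then $F\le K\cdot\mathrm{EMD}$ in general. Indeed, $F$ is subadditive, and an optimal transport plan writes $(P,Q)$ as a nonnegative combination of such pairs.

For lower bounds we use the following lemma.

**Lemma 1.** *Let $0<\alpha\le1/3$ and $T\ge0$. Suppose that every 1-Lipschitz $g:\mathbb R^k\to\mathbb R$ satisfies*
$$(P-Q)(g)\le T+\alpha(P+Q)(|g|).$$
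*Then $\mathrm{EMD}_{3\alpha}(P,Q)\le T/(1-\alpha)$.*

**Proof:** Applying the hypothesis to $|g|$ gives $(1-\alpha)P(|g|)\le T+(1+\alpha)Q(|g|)$. Substituting this back,
$$(P-Q)(g)\le\frac T{1-\alpha}+\frac{2\alpha}{1-\alpha}Q(|g|)\le\frac T{1-\alpha}+3\alpha Q(|g|).$$
Let $\mathcal B$ be the compact convex set of all $Q'$ with $|Q'-Q|\le3\alpha Q$ pointwise. The last inequality says that $\min_{Q'\in\mathcal B}(P-Q')(g)\le T/(1-\alpha)$ for every 1-Lipschitz $g$. By the minimax theorem, one $Q'\in\mathcal B$ works for all $g$. Constant functions $g$ force $Q'$ to have the same total weight as $P$. Kantorovich duality then gives $\mathrm{EMD}(P,Q')\le T/(1-\alpha)$. ∎

Given a 1-Lipschitz function $g$, define
$$g^\tau=\operatorname{sign}(g)(|g|-\tau)_+,\qquad A_\tau=\{c\in G_\tau:|g(c)|>\tau\},$$
and let $W_\tau$ be the weight that $P+Q$ gives to $\{x:|g(x)|>3\tau/4\}$. The function $g^\tau$ is 1-Lipschitz, and
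$$\sum_{c\in A_\tau}(u_c+v_c)\le W_\tau,\qquad\sum_\tau\tau W_\tau\le\frac83(P+Q)(|g|).\tag{1}$$
The first inequality follows from (H1). The second holds because the scales below $4|g(x)|/3$ sum to at most $8|g(x)|/3$.

### 2.2 The map and its distortion

Put $\alpha=\varepsilon/16$ and $I_j=[(1+\alpha)^j,(1+\alpha)^{j+1}]$ for $j\in\mathbb Z$. Encode a number $a\ge0$ by the vector $\omega(a)$ with coordinates $|I_j\cap[0,a]|/\sqrt{|I_j|}$. The embedding is
$$f(P)=\big(\sqrt{3\tau}\;\omega(u_c)\big)_{\tau,\ c\in G_\tau}.$$

Let $J(a,b)=(a-b)^2/(|a-b|+\alpha(a+b))$, with $J(0,0)=0$. We claim that
$$|a-b|-\alpha(a+b)\le\|\omega(a)-\omega(b)\|^2\le12J(a,b).\tag{2}$$
Assume $a>b$. The middle term equals $\sum_j|I_j\cap[b,a]|^2/|I_j|$. At most two intervals are only partly covered by $[b,a]$, and their lengths are at most $\alpha b$ and $\alpha a$. This gives the left inequality.

For the right inequality, note that the middle term is at most $a-b$. It is also at most $6(a-b)^2/(\alpha(a+b))$. When $a\le2b$ this holds because every interval meeting $[b,a]$ has length at least $\alpha(a+b)/6$. When $a>2b$ it holds because $a-b\ge(a+b)/3$. The smaller of the two bounds is at most $12J(a,b)$.

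**Lemma 2.** $\mathrm{EMD}_\varepsilon(P,Q)\le\|f(P)-f(Q)\|^2$.

**Proof:** Let $g$ be 1-Lipschitz and put $E_\tau=\sum_cg^\tau(c)\phi_{\tau,c}$. By (H1), $|E_\tau-g|\le5\tau/4$ everywhere, and $E_\tau(x)=0$ once $|g(x)|\le3\tau/4$. Hence $g=\sum_\tau(E_\tau-E_{2\tau})$ pointwise. By (H2),
$$E_\tau-E_{2\tau}=\sum_cd_c\phi_{\tau,c},\qquad d_c=\sum_{c'}a_{c,c'}\big(g^\tau(c)-g^{2\tau}(c')\big).$$
We have $|d_c|\le\tau+\tau/4\le2\tau$. If $c\notin A_\tau$, then $|g(c)|\le\tau$ and $|g(c')|\le5\tau/4$ for all relevant $c'$, so $d_c=0$. Therefore, by (2) and (1),
$$(P-Q)(g)\le2\sum_\tau\tau\sum_{c\in A_\tau}|u_c-v_c|\le\frac23\|f(P)-f(Q)\|^2+\frac\varepsilon3(P+Q)(|g|).$$
Lemma 1, with parameter $\varepsilon/3$, completes the proof. ∎

**Lemma 3.** $\|f(P)-f(Q)\|^2=O(\log(2/\varepsilon))\,\mathrm{EMD}(P,Q)$.

**Proof:** The function $x^2/(1+|x|)$ is convex. The function $J$ is its perspective evaluated at $(a-b,\alpha(a+b))$, so $J$ is convex and homogeneous. By (2) and the reduction to two points, it suffices to bound $\sum_\tau\tau\sum_cJ(u_c,v_c)$ for unit weights at distance $\delta$.

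We have $J(a,b)\le\min\{|a-b|,\,2(\sqrt a-\sqrt b)^2/\alpha\}$. By (H3), scale $\tau$ contributes
$$O\big(\min\{\tau,\ \delta,\ \delta^2/(\alpha\tau)\}\big).$$
The scales below $\delta$ and those above $\delta/\alpha$ contribute $O(\delta)$ in total. Each of the remaining $O(\log(2/\varepsilon))$ scales contributes $O(\delta)$. ∎

Together the two lemmas give:

**Theorem 1.** *Fix $k$, and let $0<\varepsilon\le1$. For all signatures $P,Q$ in $\mathbb R^k$ of equal total weight,*
$$\mathrm{EMD}_\varepsilon(P,Q)\le\|f(P)-f(Q)\|^2\le O(\log(2/\varepsilon))\,\mathrm{EMD}(P,Q).$$

For distinct $s$-point subsets of $\{1,\dots,\Delta\}^k$ we have $\mathrm{EMD}\ge1$ and $\mathrm{EMD}-\mathrm{EMD}_\varepsilon\le\varepsilon s\sqrt k\Delta$. Since $s\le\Delta^k$, the choice $\varepsilon=1/(2s\sqrt k\Delta)$ recovers the factor $O(\log\Delta)$ for the unrelaxed distance.

## 3 Distortion $1+\varepsilon$

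### 3.1 A sum of problems of constant size

Set
$$m=\lceil30/\varepsilon\rceil,\qquad M=2^m,\qquad\ell=\lceil16k^{3/2}m^2M\rceil,\qquad D=\ell^k.$$
Then $\ell h_\tau\ge2km^2M\tau$. A *block* $\beta$ at scale $\tau$ is an $\ell\times\dots\times\ell$ cube of consecutive points of $G_\tau$. We use all such cubes, so each grid point lies in $D$ blocks. Write $u_\beta,v_\beta\in\mathbb R_+^D$ for the restrictions of the histograms to $\beta$.

A *test* on $\beta$ consists of a set $A\subseteq\beta$ and a function $p:G_\tau\to[-M,M]$ such that $p$ vanishes outside $A$ and $\tau p$ is 1-Lipschitz. Its *score* is
$$\sum_{c\in A}p(c)(u_c-v_c)-\sum_{c\in A}(u_c+v_c).\tag{3}$$
Let $N(u_\beta,v_\beta)$ be the largest score.

All blocks are similar, so $N$ is one fixed function on $\mathbb R_+^D\times\mathbb R_+^D$. It is nonnegative, because the empty test scores zero. It is symmetric, because $p$ may be negated. As a maximum of linear forms with bounded coefficients, it is convex, homogeneous and Lipschitz. Define
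$$L_\tau=\frac\tau D\sum_{\beta\text{ at scale }\tau}N(u_\beta,v_\beta),\qquad S(P,Q)=\frac1m\sum_\tau L_\tau.$$

**Lemma 4.** $\mathrm{EMD}_\varepsilon(P,Q)\le(1+13/m)\,S(P,Q)$.

**Proof:** Let $g$ be 1-Lipschitz and consider the band
$$g_\tau=g^\tau-g^{M\tau}=\operatorname{sign}(g)\min\{(|g|-\tau)_+,\ (M-1)\tau\}.$$
It is 1-Lipschitz, bounded by $M\tau$, and zero on $G_\tau\setminus A_\tau$. The sum of the bands telescopes along each residue class of $\log_2\tau$ modulo $m$. Hence
$$\sum_\tau g_\tau=mg.\tag{4}$$

For a block $\beta$ and $c\in G_\tau$, let
$$\chi_\beta(c)=\min\Big\{1,\ \frac{\operatorname{dist}(c,G_\tau\setminus\beta)}{mM\tau}\Big\}.$$
The product $g_\tau\chi_\beta$ is $(1+1/m)$-Lipschitz on $G_\tau$. So $p=g_\tau\chi_\beta/((1+1/m)\tau)$ and $A=A_\tau\cap\beta$ form a test. This gives
$$\sum_cg_\tau(c)\chi_\beta(c)(u_c-v_c)\le\Big(1+\frac1m\Big)\tau\Big[N(u_\beta,v_\beta)+\sum_{c\in A_\tau\cap\beta}(u_c+v_c)\Big].\tag{5}$$

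By translation invariance, $D^{-1}\sum_\beta\chi_\beta(c)$ does not depend on $c$, and equals the average of $\chi_\beta$ over $\beta$. The fraction of points of $\beta$ where $\chi_\beta<1$ is at most $2k\,mM\tau/(\ell h_\tau)\le1/m$. The average is therefore at least $1-1/m$. Sum (5) over $\beta$, divide by $D$, and use (1). With $\lambda=(m+1)/(m-1)\le2$ we get
$$\sum_cg_\tau(c)(u_c-v_c)\le\lambda(L_\tau+\tau W_\tau).$$

By (H1), the difference $g_\tau(x)-\sum_cg_\tau(c)\phi_{\tau,c}(x)$ has absolute value at most $\tau/4$, and it vanishes when $|g(x)|\le3\tau/4$. Hence
$$(P-Q)(g_\tau)\le\lambda L_\tau+\tfrac94\tau W_\tau.$$
Summing over $\tau$ and using (4) and (1),
$$(P-Q)(g)\le\lambda S(P,Q)+\frac6m(P+Q)(|g|).$$
Lemma 1 gives $\mathrm{EMD}_{18/m}\le\lambda S/(1-6/m)$. Finally, $18/m\le\varepsilon$, and $\lambda/(1-6/m)\le1+13/m$ for $m\ge30$. ∎

**Lemma 5.** $S(P,Q)\le(1+7/m)\,\mathrm{EMD}(P,Q)$.

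**Proof:** By the reduction to two points, we may take unit weights at $x$ and $y$. Put $\delta=|x-y|$. Fix $\tau$, and draw $c,c'\in G_\tau$ independently with probabilities $\phi_{\tau,c}(x)$ and $\phi_{\tau,c'}(y)$. By (H1), $|c-c'|\le\delta+\tau/2$. For any test on $\beta$, the score multiplied by $\tau$ is the expectation of
$$Y=\tau p(c)-\tau p(c')-\tau\mathbf 1_A(c)-\tau\mathbf 1_A(c').$$
If neither point lies in $A$, then $Y=0$. Otherwise $Y\le|c-c'|-\tau\le\delta-\tau/2$. We thus have two bounds that do not depend on the test:
$$Y\le(\delta-\tau/2)_+\,\mathbf 1[c\in\beta\text{ or }c'\in\beta],\qquad Y\le M\tau\big(\mathbf 1_\beta(c)+\mathbf 1_\beta(c')\big).$$

At most $D\sqrt k\,|c-c'|/(\ell h_\tau)$ blocks contain $c'$ but not $c$. When $\delta\le M\tau$, this number is at most $D/m$. Summing the bounds over $\beta$ gives
$$L_\tau\le\begin{cases}0&\text{if }\tau\ge2\delta,\\(1+1/m)\delta&\text{if }\delta/M\le\tau<2\delta,\\2M\tau&\text{if }\tau<\delta/M.\end{cases}$$
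The middle range contains at most $m+1$ scales, and the last range contributes at most $4\delta$. So
$$mS\le\big((m+1)^2/m+4\big)\delta\le(m+7)\delta.\qquad∎$$

### 3.2 A difference of squares

The entries of $u_\beta$ can differ by arbitrarily large factors, and the light entries may determine $N$. We therefore split $N$ by weight. For $a,b\in[0,2]^D$ let
$$\Gamma(a,b)=N(a,b)-N(a\wedge1,\,b\wedge1).$$
For $u\in\mathbb R_+^D$ write $u^{(t)}=(u/t)\wedge2$. By homogeneity,
$$t\,\Gamma(u^{(t)},v^{(t)})=N(u\wedge2t,\,v\wedge2t)-N(u\wedge t,\,v\wedge t).$$
This telescopes to
$$N(u,v)=\sum_tt\,\Gamma(u^{(t)},v^{(t)}).\tag{6}$$

**Lemma 6.** *Let $\eta_0=1/(2MD)$. If $\|a-b\|_\infty\le\eta_0$, then $\Gamma(a,b)=0$.*

**Proof:** For both pairs $(a,b)$ and $(a\wedge1,b\wedge1)$, the first sum in (3) is at most $MD\eta_0=1/2$. Suppose $A$ contains a coordinate $c$ with $\max(a_c,b_c)>1$. Then the second sum is at least 1 for both pairs, so the test is worse than the empty test. Every other test has the same score on the two pairs. ∎

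**Lemma 7.** *For every $\theta>0$ there are Lipschitz maps $\Psi_+,\Psi_-$ from $[0,2]^D$ to finite-dimensional Euclidean spaces, with $\Psi_\pm(0)=0$, such that*
$$\Gamma(a,b)\le\|\Psi_+(a)-\Psi_+(b)\|^2-\|\Psi_-(a)-\Psi_-(b)\|^2\le\Gamma(a,b)+\theta\|a-b\|^2.$$

**Proof:** Take $\eta\le\eta_0/4$ with $1/\eta$ an integer. For $z\in(\eta\mathbb Z\cap[0,2])^D$ let $\psi_z(a)=\prod_i(1-|a_i-z_i|/\eta)_+$. These functions sum to 1 on $[0,2]^D$. Consider the interpolant
$$\tilde\Gamma(a,b)=\sum_{z,z'}\Gamma(z,z')\psi_z(a)\psi_{z'}(b).$$
Since $\Gamma$ is Lipschitz, $|\tilde\Gamma-\Gamma|\le K\eta$ with $K$ independent of $\eta$. By Lemma 6, both $\Gamma$ and $\tilde\Gamma$ vanish when $\|a-b\|_\infty\le\eta_0/2$. Consequently,
$$|\tilde\Gamma(a,b)-\Gamma(a,b)|\le\frac{4K\eta}{\eta_0^2}\|a-b\|^2\le\frac\theta2\|a-b\|^2$$
once $\eta$ is small enough. So $\tilde\Gamma(a,b)+\frac\theta2\|a-b\|^2$ lies between the two required bounds.

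The function $\tilde\Gamma$ is symmetric and vanishes on the diagonal. Expanding the product below therefore shows that
$$\tilde\Gamma(a,b)=-\frac12\sum_{z,z'}\Gamma(z,z')\big(\psi_z(a)-\psi_z(b)\big)\big(\psi_{z'}(a)-\psi_{z'}(b)\big).$$
Thus $\tilde\Gamma(a,b)+\frac\theta2\|a-b\|^2$ is a quadratic form in $\Psi(a)-\Psi(b)$, where
$$\Psi(a)=\big(a,\ (\psi_z(a)-\psi_z(0))_z\big).$$
Write this form as $\|B_+w\|^2-\|B_-w\|^2$ for linear maps $B_\pm$, and set $\Psi_\pm=B_\pm\Psi$. ∎

It remains to control the sum of the terms $\|a-b\|^2$ over all scales and weights. Put
$$H(P,Q)=\frac1D\sum_{\tau,\beta,t}\tau t\,\|u_\beta^{(t)}-v_\beta^{(t)}\|^2=\sum_{\tau,c,t}\frac\tau t\big((u_c\wedge2t)-(v_c\wedge2t)\big)^2.$$

**Lemma 8.** *$H(P,Q)\le C_0\,\mathrm{EMD}(P,Q)$, where $C_0$ depends only on $k$.*

**Proof:** We first show that for numbers $a>b\ge0$,
$$\sum_t\frac{((a\wedge2t)-(b\wedge2t))^2}t\le\frac{32(a-b)^2}a\le128(\sqrt a-\sqrt b)^2.\tag{7}$$
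Only scales $t>b/2$ contribute. If $a\le2b$, the sum is at most $4(a-b)^2/b\le8(a-b)^2/a$. If $a>2b$, it is at most
$$\sum_{t\le a/2}4t+\sum_{t>a/2}a^2/t\le8a\le32(a-b)^2/a.$$
The second inequality in (7) follows from $(\sqrt a+\sqrt b)^2\le4a$.

Hence $H\le128\sum_\tau\tau\sum_c(\sqrt{u_c}-\sqrt{v_c})^2$. The function $(\sqrt a-\sqrt b)^2$ is convex and homogeneous, so we may reduce to unit weights at distance $\delta$. By (H3), the bound is then $\sum_\tau O(\min\{\tau,\delta^2/\tau\})=O(\delta)$. ∎

**Theorem 2.** *For every $k$ and $0<\varepsilon\le1$ there are a constant $C=C(k,\varepsilon)\ge1$ and maps $f_+,f_-$ with the following property. For all signatures $P,Q$ in $\mathbb R^k$ of equal total weight, the quantities $F_\pm=\|f_\pm(P)-f_\pm(Q)\|^2$ satisfy*
$$\mathrm{EMD}_\varepsilon(P,Q)\le F_+-F_-\le(1+\varepsilon)\,\mathrm{EMD}(P,Q),\qquad F_\pm\le C\cdot\mathrm{EMD}(P,Q).$$

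**Proof:** Apply Lemma 7 with $\theta=1/C_0$. Put $\mu=1+13/m$ and define
$$f_\pm(P)=\Big(\sqrt{\tfrac{\mu\tau t}{mD}}\ \Psi_\pm\big(u_\beta^{(t)}\big)\Big)_{\tau,\beta,t}.$$
Then $F_\pm\le(\mu/m)\operatorname{Lip}(\Psi_\pm)^2H$, and Lemma 8 gives the second claim. By Lemma 6, $|\Gamma(a,b)|$ is at most a constant times $\|a-b\|^2$, so all the sums involved converge absolutely.

Summing the inequalities of Lemma 7 and using (6),
$$\mu S\le F_+-F_-\le\mu\Big(S+\frac{\theta H}m\Big).$$
By Lemma 4, the left side is at least $\mathrm{EMD}_\varepsilon$. By Lemmas 5 and 8, the right side is at most $(1+13/m)(1+8/m)\,\mathrm{EMD}\le(1+\varepsilon)\,\mathrm{EMD}$. ∎

## 4 Locality-Sensitive Hashing

From now on, an image is a multiset of $s$ points of $\{1,\dots,\Delta\}^k$, each of weight one. Distinct images have EMD between $1$ and $s\sqrt k\Delta$. We assume real arithmetic and access to Gaussian samples. Constants may now depend on $\varepsilon$, except in statements about the map $f$ of Theorem 1.

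### 4.1 Implementation details

We first make the vectors finite. Keep only the coordinates of $f_\pm$ with $\tau\in[\Lambda^{-1},\Lambda]$ and $t\in[\Lambda^{-2},\Lambda^2]$. The discarded part of $F_\pm$ is at most a constant times the corresponding part of $H$, which we bound in two steps.

- By the proof of Lemma 8, scale $\tau$ contributes $O(s\min\{\tau,\Delta^2/\tau\})$. The discarded values of $\tau$ therefore contribute $O(s\Delta^2/\Lambda)$.
- At a retained scale only $O(s)$ histogram entries are nonzero, and each term of $H$ is at most $\tau\min\{4t,s^2/t\}$. The discarded values of $t$ therefore contribute $O(s^3/\Lambda)$.

A suitable $\Lambda=O(s^3\Delta^2)$ thus decreases each of $F_\pm$ by at most $\varepsilon$. The truncated maps, for which we keep the same names, satisfy
$$\mathrm{EMD}_\varepsilon-\varepsilon\le F_+-F_-\le(1+\varepsilon)\,\mathrm{EMD}+\varepsilon,\qquad F_\pm\le C\cdot\mathrm{EMD}.\tag{8}$$
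Since $\Psi_\pm(0)=0$, each image has $O(s\log^2\Lambda)$ nonzero coordinates, and they are computed directly from its histograms.

The map $f$ is truncated in the same way. Keep the scales $\tau\in[\Lambda^{-1},\Lambda]$ and the intervals $I_j$ that meet $[\Lambda^{-2},s]$. By the proof of Lemma 3, the discarded scales contribute $O(s\Delta^2/(\varepsilon\Lambda))$ to the squared distance. The discarded intervals contribute $O(s/\Lambda)$. With $\Lambda=O(s\Delta^2/\varepsilon)$ the loss is at most 1, and there are $O(s\varepsilon^{-1}\log^2\Lambda)$ nonzero coordinates.

The Gaussian vectors used below are stored only on coordinates that occur in the database. Any other coordinate is sampled when a query needs it.

### 4.2 The hash family

Fix a radius $R\ge1$. Call $P$ *near* $Q$ if $\mathrm{EMD}(P,Q)\le R$, and *far* from $Q$ if $\mathrm{EMD}_\varepsilon(P,Q)>(1+4\varepsilon)R$.

**Lemma 9.** *There are $\gamma=\gamma(k,\varepsilon)>0$ and a distribution over pairs $(h,h')$ of $\{\pm1\}$-valued functions on images such that*

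- *$\Pr[h(P)=h'(Q)]\ge\frac12+\gamma$ if $P$ is near $Q$;*
- *$\Pr[h(P)=h'(Q)]\le\frac12$ if $P$ is far from $Q$.*

**Proof:** Put $T=CR$ and $q=e^{-(1+3\varepsilon)/C}$. Choose a sign $\sigma$, equal to $+$ with probability $1/(1+q)$. Independently choose a standard Gaussian vector $Z$, a uniform $\vartheta\in[0,2\pi)$, and uniform $\xi,\xi'\in[-1,1]$. Let
$$X(P)=\cos\Big(\sqrt{2/T}\,\langle Z,f_\sigma(P)\rangle+\vartheta\Big),$$
$$h(P)=\operatorname{sign}(X(P)-\xi),\qquad h'(Q)=\sigma\operatorname{sign}(X(Q)-\xi').$$
Averaging over $\xi,\xi'$, then $\vartheta$, then $Z$, gives $\mathbb E[h(P)h'(Q)\mid\sigma]=\frac\sigma2e^{-F_\sigma/T}$. Hence
$$\mathbb E[h(P)h'(Q)]=\frac{e^{-F_-/T}}{2(1+q)}\Big(e^{-(F_+-F_-)/T}-q\Big).$$

For a far pair, (8) gives $F_+-F_-\ge(1+3\varepsilon)R$, so this expectation is at most zero. For a near pair, $F_+-F_-\le(1+2\varepsilon)R$ and $F_-\le T$. The expectation is then at least
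$$\frac1{4e}\Big(e^{-(1+2\varepsilon)/C}-e^{-(1+3\varepsilon)/C}\Big),$$
which we take to be $2\gamma$. The collision probability is $\frac12+\frac12\mathbb E[h(P)h'(Q)]$. ∎

In particular, $O(\gamma^{-2})$ independent hash bits distinguish near pairs from far pairs with probability $2/3$. With $\varepsilon/4$ in place of $\varepsilon$, these are the sketches mentioned in the introduction.

### 4.3 Nearest neighbor search

Below, $O^*$ hides factors polynomial in $s$, $\log\Delta$ and $\log n$.

**Theorem 3.** *Fix $k$ and $0<\varepsilon\le1$. Consider a database of $n\ge2$ multisets of $s$ points of $\{1,\dots,\Delta\}^k$. There is a randomized data structure that, for each fixed query $Q$ of the same kind, returns with probability at least $1-1/n$ a database image $P$ with*
$$\mathrm{EMD}_\varepsilon(P,Q)\le\kappa\cdot\min_{P^*}\mathrm{EMD}(P^*,Q).$$
*The minimum is over the database. Each of the following sets of parameters is attainable.*

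*(a) $\kappa=1+\varepsilon$, space $O^*(n^{1+\rho})$ and expected query time $O^*(n^\rho)$, for some $\rho=\rho(k,\varepsilon)<1$.*

*(b) $\kappa=1+\varepsilon$, space $O^*(n^{C'})$ for some $C'=C'(k,\varepsilon)$, and query time $O^*(1)$.*

*(c) For any fixed $\rho>0$: $\kappa=O_{k,\rho}(\log(2/\varepsilon))$, space $O^*(n^{1+\rho})$ and expected query time $O^*(n^\rho)$. Here the hidden factors are also polynomial in $1/\varepsilon$.*

**Proof:** A dictionary handles queries that occur in the database. Otherwise the optimal distance $d^*$ lies in $[1,s\sqrt k\Delta]$.

For (a) and (b), we build one structure for each radius $R=(1+\varepsilon)^j$ between $1$ and $2s\sqrt k\Delta$. A query tries the radii in increasing order. Each structure proposes candidates, and we return the first candidate that is not far. This can be checked in time $\mathrm{poly}(s)$, since $\mathrm{EMD}_\varepsilon$ is a minimum-cost flow problem with upper and lower capacities.

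Let $R$ be the first radius with $R\ge d^*$. It suffices that the structure for this radius propose a candidate that is not far. The answer, whether found at this radius or an earlier one, then satisfies $\mathrm{EMD}_\varepsilon(P,Q)\le(1+4\varepsilon)(1+\varepsilon)d^*$. Running the construction with $\varepsilon/10$ in place of $\varepsilon$ gives $\kappa=1+\varepsilon$.

(a) We follow [IM98]. Let $\rho=\log_2(1/(\frac12+\gamma))<1$ and build $\lceil2n^\rho\ln n\rceil$ tables. Each uses $\lceil\log_2n\rceil$ independent pairs from Lemma 9. Database images are keyed by their $h$-bits, and the query by its $h'$-bits. The candidates are the images that collide with the query.

In each table, a near image collides with the query with probability at least $n^{-\rho}/2$. So it is missed in all tables with probability at most $1/n$. The expected number of far images colliding with the query is at most one per table, which bounds the query time.

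(b) We tabulate all answers, as in [KOR00]. Draw $B=\lceil4\gamma^{-2}\ln n\rceil$ independent pairs from Lemma 9. For every string in $\{\pm1\}^B$, store the database image whose $h$-bits agree with it in the most positions. The query looks up its $h'$-bits.

By Hoeffding's inequality, with probability at least $1-ne^{-\gamma^2B/2}\ge1-1/n$, a given near image agrees with the query in more than $(1+\gamma)B/2$ positions and every far image agrees in fewer. The stored image is then not far. The table has $n^{O(\gamma^{-2})}$ entries.

(c) Use the truncated map $f$ and the radii $R=2^j$. Let $K=O(\log(2/\varepsilon))$ be the factor in Theorem 1, and let $r>1$ be a constant. Then
$$\mathrm{EMD}(P,Q)\le R\ \Longrightarrow\ \|f(P)-f(Q)\|\le\sqrt{KR},$$
$$\mathrm{EMD}_\varepsilon(P,Q)>(r^2K+1)R\ \Longrightarrow\ \|f(P)-f(Q)\|>r\sqrt{KR}.$$
Hash by a Gaussian projection followed by randomly shifted intervals of width $\sqrt{KR}$ [DIIM04]. The collision probability is at least an absolute constant in the first case, and $O(1/r)$ in the second. For $r$ large enough in terms of $\rho$, the table construction of (a) has exponent at most $\rho$. It gives $\kappa=2(r^2K+1)$. ∎

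## 5 Conclusions

In fixed dimension, the logarithmic loss in embedding-based search under EMD can be traded for a small relative error in the weights of the query. One simple embedding then gives a factor $O(\log(2/\varepsilon))$. The difference of two embeddings gives $1+\varepsilon$, with sublinear query time on every database.

The map of Theorem 1 is a direct modification of a histogram pyramid, although we have not tested it on images. The construction of Theorem 2 is not practical. Blocks have size exponential in $1/\varepsilon$, and the interpolation in Lemma 7 adds another exponential, so the exponent $\rho$ in Theorem 3(a) is extremely close to 1. We leave open whether the dependence on $1/\varepsilon$ can be made polynomial.
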